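# Exact convex hulls for complete integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the convex hull of the expected value function of a two-stage model with complete and sufficiently expensive (mixed-)integer recourse, rational matrices, and an arbitrary integrable random right-hand side. The hull is generated by continuous recourse functions with discrete right-hand sides, indexed by a box whose size depends only on the matrices. For totally unimodular integer recourse, these functions retain the original recourse matrix and costs. For finite distributions the hull is given by one linear program. If the matrices are fixed and the right-hand side is integer valued, its size is linear in the number of scenarios. We also show that in general no finite number of modifications of the distribution suffices.

## 1. Introduction

The subject of this paper is the problem

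$$\min_x\ \{cx+\mathcal Q(x):x\in X\},\qquad X:=\{x\in\mathbb R^n:Ax\le b\},$$

with expected value function $\mathcal Q(x):=\mathbb E[v(\omega-Tx)]$ and value function

$$v(s):=\min_y\{qy:Wy\ge s,\ y\in\mathbb Z_+^{n_2}\},\qquad s\in\mathbb R^m. \tag{1}$$

Sign constraints on $x$ are included in $Ax\le b$, and $X=\mathbb R^n$ is allowed. Replacing $\mathcal Q$ by its convex hull over $X$ gives a convex problem with the same optimal value. We ask how this hull can be expressed by continuous recourse models.

For simple integer recourse, Klein Haneveld, Stougie and van der Vlerk [8] showed that it is enough to relax integrality, modify the distribution, and add a constant. Van der Vlerk [20, Theorem 5.1] stated a counterpart for totally unimodular (TU) matrices $W$. Let $h$ be the value function of the LP relaxation of (1). The statement is that, for $T=I$, $X=\mathbb R^m$ and a suitable $\alpha\in[0,1)^m$, the hull equals the $\alpha$-approximation

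$$Q_\alpha(z):=\mathbb E[h(\varphi_\alpha-z)],\qquad \varphi_\alpha:=\lceil\omega-\alpha\rceil+\alpha. \tag{2}$$

Romeijnders, van der Vlerk and Klein Haneveld [15] showed that this fails for general distributions, with independent uniform components regarded as an exception. Later work concentrated on error bounds in terms of the variation of the density [15, 16, 14, 9]. Such bounds do not identify the hull. The scaled cuts of van der Laan and Romeijnders [19] recover it as the limit of an iterative process.

We prove the exact formula

$$\operatorname{conv}\mathcal Q|_X=\operatorname{conv}\inf_{\alpha\in[0,M)^n}\widehat{\mathcal Q}_\alpha . \tag{3}$$

Each $\widehat{\mathcal Q}_\alpha$ is an explicit continuous recourse function on a polyhedron, with a discrete right-hand side. The integer $M$ depends only on $A$, $T$ and $W$. We assume rational matrices, a finite function $v$, and an integrable $\omega$. In contrast to [20], the formula allows first-stage constraints, technology matrices of any rank, recourse matrices that are not TU, and mixed-integer recourse. In the TU case the second stage changes only through its distribution (Theorem 5.1). Otherwise the recourse matrix is enlarged as well (Theorem 6.1).

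For finite distributions, among others, finitely many $\alpha$ suffice, and (3) becomes a single continuous recourse model (Section 7). For independent uniform components and TU recourse with a full-dimensional dual polytope, we characterize the recourse structures for which the claim of [20] always holds for some $\alpha$. We also show that an infinite family can be necessary (Section 8).

The closest structural results concern convexity on residue classes. Building on Cslovjecsek et al. [5], Eisenbrand and Rothvoss [7] showed that the integer hull of a polyhedron has a description that is affine in the right-hand side on each residue class. Ligthart [10] proved periodic convexity of value functions for separable convex objectives, and Qu, Yan and Kuo [13] use residue classes to construct cuts. See also [2] for tight second-stage formulations. Convexifying each scenario does not give (3), because the expectation of the convexified functions can lie strictly below the hull of the expectation. Accordingly, the two-stage algorithm of [7] keeps the lattice constraint on $x$. We remove that constraint by a second, mean-preserving rounding of the right-hand side.

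## 2. Assumptions

The following assumptions are in force everywhere.

(i) The matrices $A$, $T$ and $W$ are integer, and $X\neq\emptyset$. Rational matrices are covered by scaling rows. The vectors $b$, $c$ and $q$ are real.

(ii) The recourse is complete and sufficiently expensive, that is, $v$ is finite on $\mathbb R^m$.

(iii) $\mathbb E|\omega|<\infty$.

By (ii) there is a $\bar y>0$ with $W\bar y>0$. Moreover, $\Lambda:=\{\lambda\ge0:\lambda W\le q\}$ is non-empty. Otherwise the rational cone $\{y\ge0:Wy\ge0\}$ would contain an integer point with $qy<0$, giving $v(0)=-\infty$. Hence $v$ has at most linear growth, and $\mathcal Q$ is finite and has an affine minorant. The function $v$ is nondecreasing and subadditive, with $v(0)=0$.

We write $f|_Y$ for the function equal to $f$ on $Y$ and to $+\infty$ elsewhere. The convex hull $\operatorname{conv}f$ is the greatest convex minorant of $f$. Its value at $x$ is the infimum of $\sum_jt_jf(x^j)$ over all finite convex combinations $x=\sum_jt_jx^j$. The expression $\operatorname{conv}f|_Y$ means $\operatorname{conv}(f|_Y)$. Vectors are rounded componentwise, and $e_i$ is the $i$th unit vector.

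## 3. The continuous value function

Call an integer matrix $V$ with $p$ rows *complete* if $V\bar y>0$ for some $\bar y\ge0$. Call a cost vector $r$ *admissible* if $\Lambda_r:=\{\lambda\ge0:\lambda V\le r\}$ is non-empty. Then $\Lambda_r$ is a polytope, and

$$h_r(s):=\min_y\{ry:Vy\ge s,\ y\ge0\}=\max_{\lambda\in\Lambda_r}\lambda s$$

is finite, nondecreasing and sublinear. Also $|h_r(s)|\le C|r||s|$ for a constant $C$ depending on $V$. The function $h$ of (2) corresponds to $(V,r)=(W,q)$.

For a finite set $\mathcal D\subset\mathbb Z^p$ of row vectors spanning $\mathbb R^p$, let $\Delta(\mathcal D)$ be the least common multiple of the nonzero absolute determinants of $p$ of its members. We call $\mathcal D$ a *direction set* for $h_r$ if every edge of $\Lambda_r$ is parallel to a member of $\mathcal D$.

An edge of $\Lambda_r$ is orthogonal to $p-1$ linearly independent columns of $(V\ I)$. Choose a primitive integer normal for each such set of columns. The resulting set $\mathcal D(V)$ is a direction set for all admissible $r$ simultaneously.

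**Lemma 3.1** *Let $\mathcal D$ be a direction set for $h_r$. If $P$ is a convex set on which no $d\in\mathcal D$ takes both a positive and a negative value, then $h_r$ is affine on $P$.*

PROOF. Take $s^0$ in the relative interior of $P$, and a vertex $\lambda$ of $\Lambda_r$ that is optimal for $s^0$. Let $e$ be an edge vector leaving $\lambda$, so that $es^0\le0$. If $es>0$ for some $s\in P$, then $e$ is nonnegative on $P$ and vanishes at $s^0$. It then vanishes on all of $P$, a contradiction. Hence $\lambda$ is optimal throughout $P$. $\square$

## 4. Rounding to a coarse lattice

For a finite spanning set $\mathcal D\subset\mathbb Z^p$, a positive integer $N$ and $s\in\mathbb R^p$, define the *cell*

$$C(s;\mathcal D,N):=\{t\in\mathbb R^p:\ N\lfloor ds/N\rfloor\le dt\le N\lceil ds/N\rceil\ \text{ for all }d\in\mathcal D\}.$$

**Lemma 4.1** *The cell is a polytope containing $s$, with diameter bounded independently of $s$. Moreover:*

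*(a) its vertices belong to $(N/\Delta(\mathcal D))\mathbb Z^p$;*

*(b) if $d\in\mathcal D$, $k\in N\mathbb Z$ and $ds\le k$, then $dt\le k$ on the cell, and likewise with both inequalities reversed.*

PROOF. The diameter is bounded because $\mathcal D$ spans. A vertex solves $p$ independent equations $dt=k_d$ with $k_d\in N\mathbb Z$, so Cramer's rule gives (a). Part (b) holds by definition. $\square$

**Definition 4.1** *For each $s\in\mathbb Z^p$, fix a representation of $s$ as a convex combination of at most $p+1$ vertices of $C(s;\mathcal D,N)$. The $(\mathcal D,N)$-rounding of a random vector $\eta\in\mathbb Z^p$ is the random vector $\rho$ which, given $\eta=s$, takes these vertices with their weights as probabilities, independently of all other data.*

Thus $\mathbb E[\rho\mid\eta]=\eta$, and $\rho-\eta$ is bounded. Spreading mass over the vertices of a cell is the classical Edmundson–Madansky device for upper bounds [11]. We choose the cells so that this upper bound is exact on a coarse lattice and is affine on polytopes with integer vertices.

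**Lemma 4.2** *Let $V$ be complete. Let $(r,\eta)$ be random, with $r$ bounded and admissible and $\eta\in\mathbb Z^p$ integrable, and let $\mathcal D$ be a direction set for every realization of $h_r$. Let $G$ be an integer $p\times n$ matrix. Let $\mathcal E\subset\mathbb Z^n$ be a finite spanning set containing the rows of $A$ and the vectors $dG$, $d\in\mathcal D$. Put*

$$L:=\Delta(\mathcal E),\qquad N:=L\,\Delta(\mathcal D),$$

*and let $\rho$ be the $(\mathcal D,N)$-rounding of $\eta$. For a real vector $g$ define*

$$F(u):=\mathbb E[h_r(\eta-Gu)],\qquad U:=\{u:Au\le g\},$$

$$\widehat F(u):=\mathbb E[h_r(\rho-Gu)],\qquad \widehat U:=\{u:Au\le L\lfloor g/L\rfloor\}.$$

*Then*

*(a) $\widehat F|_{\widehat U}=F|_U$ on $N\mathbb Z^n$;*

*(b) $\widehat F|_{\widehat U}\ge\operatorname{conv}F|_{U\cap\mathbb Z^n}$ on $\mathbb R^n$.*

PROOF. (a) Let $u\in N\mathbb Z^n$. Then $dGu\in N\mathbb Z$ for all $d\in\mathcal D$. By Lemma 4.1(b), no $d$ takes both signs on $C(\eta;\mathcal D,N)-Gu$, so $h_r$ is affine on this set by Lemma 3.1. Therefore

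$$\mathbb E[h_r(\rho-Gu)\mid r,\eta]=h_r(\eta-Gu),$$

and $\widehat F(u)=F(u)$. Since the components of $Au$ are multiples of $L$, we have $u\in U$ if and only if $u\in\widehat U$.

(b) Let $u\in\widehat U$ and $P:=C(u;\mathcal E,L)$. By Lemma 4.1, the vertices $u^j$ of $P$ are integer, and $P\subset\widehat U\subset U$. Write $u=\sum_jt_ju^j$.

By Lemma 4.1(a), every realization of $\rho$ lies in $L\mathbb Z^p$. For each $d\in\mathcal D$ we thus have $d\rho\in L\mathbb Z$ and $dG\in\mathcal E$. By Lemma 4.1(b), $d$ does not take both signs on $\rho-GP$. Hence $u'\mapsto h_r(\rho-Gu')$ is affine on $P$ for every realization of $(r,\rho)$, and so is $\widehat F$. Jensen's inequality, conditional on $(r,\eta)$, gives $\widehat F\ge F$. Consequently

$$\widehat F(u)=\sum_jt_j\widehat F(u^j)\ge\sum_jt_jF(u^j).\qquad\square$$

## 5. The convex hull for totally unimodular recourse

Let $W$ be TU, so that $v(s)=h(\lceil s\rceil)$. Take a direction set $\mathcal D$ for $h$, and a finite spanning set $\mathcal E\subset\mathbb Z^n$ containing the rows of $A$ and the vectors $dT$, $d\in\mathcal D$. Put

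$$L:=\Delta(\mathcal E),\qquad M:=L\,\Delta(\mathcal D).$$

If we take $\mathcal D=\mathcal D(W)$ and complete $\mathcal E$ with the unit vectors, these numbers depend only on $A$, $T$ and $W$.

For $\alpha\in\mathbb R^n$, let $\rho_\alpha$ be the $(\mathcal D,M)$-rounding of $\lceil\omega-T\alpha\rceil$, and set

$$\xi_\alpha:=\rho_\alpha+T\alpha,\qquad b_\alpha:=A\alpha+L\lfloor(b-A\alpha)/L\rfloor .$$

Define

$$\widehat{\mathcal Q}_\alpha(x):=\mathbb E\Big[\min_y\{qy:Wy\ge\xi_\alpha-Tx,\ y\in\mathbb R_+^{n_2}\}\Big]\quad\text{if }Ax\le b_\alpha,$$

and $\widehat{\mathcal Q}_\alpha(x):=+\infty$ otherwise. For $\Gamma\subset[0,1)^n$, write $\Gamma_M:=\Gamma+\{0,\dots,M-1\}^n$.

**Theorem 5.1** *Let $W$ be TU, and let the assumptions of Section 2 hold. Then, for every $\alpha\in\mathbb R^n$ and every $\Gamma\subset[0,1)^n$,*

*(a) $\widehat{\mathcal Q}_\alpha=\mathcal Q|_X$ on $\alpha+M\mathbb Z^n$;*

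*(b) $\widehat{\mathcal Q}_\alpha\ge\operatorname{conv}\mathcal Q|_{X\cap(\alpha+\mathbb Z^n)}$ on $\mathbb R^n$;*

*(c) $\displaystyle\operatorname{conv}\mathcal Q|_{X\cap(\Gamma+\mathbb Z^n)}=\operatorname{conv}\inf_{\alpha\in\Gamma_M}\widehat{\mathcal Q}_\alpha$.*

*In particular, (3) holds, and*

$$\inf_{x\in X}\{cx+\mathcal Q(x)\}=\inf_{\alpha\in[0,M)^n}\ \inf_x\{cx+\widehat{\mathcal Q}_\alpha(x)\}. \tag{4}$$

PROOF. Put $\eta=\lceil\omega-T\alpha\rceil$. For $u\in\mathbb Z^n$ we have $\mathcal Q(\alpha+u)=\mathbb E[h(\eta-Tu)]$. Parts (a) and (b) are therefore Lemma 4.2 with $G=T$, $g=b-A\alpha$ and $x=\alpha+u$.

For (c), put $Y=X\cap(\Gamma+\mathbb Z^n)$. The sets $\alpha+M\mathbb Z^n$, $\alpha\in\Gamma_M$, cover $\Gamma+\mathbb Z^n$. Hence (a) and (b) give

$$\operatorname{conv}\mathcal Q|_Y\ \le\ \inf_{\alpha\in\Gamma_M}\widehat{\mathcal Q}_\alpha\ \le\ \mathcal Q|_Y,$$

and we take convex hulls. The choice $\Gamma=[0,1)^n$ gives (3). Finally, (4) follows because taking the convex hull commutes with adding a linear function and preserves infima. $\square$

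REMARK. Integer first-stage variables are covered by (c): take $\Gamma=\{0\}^k\times[0,1)^{n-k}$. Note also that each $\widehat{\mathcal Q}_\alpha$ lies above the hull, whereas (2) was designed to lie below it.

## 6. General integer and mixed-integer recourse

We now drop total unimodularity and also admit continuous recourse variables:

$$v(s)=\min\{q^1y+q^2w:\ W^1y+W^2w\ge s,\ y\in\mathbb Z_+^{n_2},\ w\in\mathbb R_+^{n_3}\}.$$

The assumptions and observations of Section 2 apply with $W=(W^1\ W^2)$ and $q=(q^1,q^2)$. The pure integer case is $n_3=0$. Dependence on $W$ will include dependence on this partition.

Let $\delta$ be the least common multiple of $|\det R|$ over all bases $R$ of $(W^2\ {-I})$. Let $\mathcal F$ be the set of rows of the integer matrices $\delta R^{-1}$, and put $\kappa:=\delta\Delta(\mathcal F)$. In the pure integer case, $\mathcal F=\{-e_1,\dots,-e_m\}$.

**Lemma 6.1** *Let $s=\sum_j\theta_js^j$ be a convex combination of points of $C(s;\mathcal F,1)$, and let $(y,w)$ be feasible for $v(s)$. Then there are $w^j$ such that $(y,w^j)$ is feasible for $v(s^j)$ and $\sum_j\theta_jq^2w^j\le q^2w$. If the $s^j$ are vertices of the cell, the vectors $\kappa w^j$ can be taken integer. In particular, $v(s)\ge\sum_j\theta_jv(s^j)$.*

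PROOF. With $y$ fixed, the linear program in $w$ is feasible, and it is bounded because $\Lambda\ne\emptyset$. Let $R$ be an optimal basis, so that $R^{-1}(s-W^1y)\ge0$. By Lemma 4.1(b), $R^{-1}(s^j-W^1y)\ge0$ for all $j$. The corresponding basic solutions $w^j$ average to the optimal basic solution at $s$. Integrality of $\kappa w^j$ follows from Lemma 4.1(a). $\square$

The pure integer case of the next lemma is due to Eisenbrand and Rothvoss [7]; see also the Chvátal functions of Blair and Jeroslow [3]. We repeat the argument in the form that we need and then extend it to mixed-integer recourse. It uses the following theorem of Cook, Gerards, Schrijver and Tardos [4]: for every integer matrix $V_0$ there is a number $\tau$ such that, for every integer vector $g$, the $\tau$th Chvátal–Gomory closure of $\{y:V_0y\ge g\}$ is its integer hull.

**Lemma 6.2** *There are a complete matrix $V$ with $p$ rows, an integer matrix $H$ and a positive integer $B$, all depending only on $W$, such that*

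$$v(s-Bl)=h_{r(s)}(\beta(s)-Hl),\qquad s\in\mathbb R^m,\ l\in\mathbb Z^m. \tag{5}$$

*Here $\beta:\mathbb R^m\to\mathbb Z^p$ is a Borel map of at most linear growth, and $r$ is a bounded Borel map with admissible values. In the pure integer case, $r\equiv q$.*

PROOF. *Pure integer recourse.* Start from

$$V_0=\binom WI,\qquad \beta_0(s)=\binom{\lceil s\rceil}{0},\qquad H_0=\binom I0,\qquad B_0=1.$$

Given $V_i$, consider the nonzero vectors $\pi$ with entries in $[0,1)$ such that $\pi V_i$ is integer and the rows of $V_i$ in the support of $\pi$ are linearly independent. Such a vector is determined by its support and by the bounded integer vector $\pi V_i$. So there are finitely many, and they are rational. Let the rows of $\Pi_i$ be these vectors and the unit vectors.

For integer $g$, the closure of a non-empty polyhedron $\{y:V_iy\ge g\}$ is $\{y:\Pi_iV_iy\ge\lceil\Pi_ig\rceil\}$. Indeed, the strongest cut with a given integer normal comes from a basic optimal dual solution $\pi\ge0$. That cut is the sum of the cut for $\pi-\lfloor\pi\rfloor$ and the inequality $\lfloor\pi\rfloor V_iy\ge\lfloor\pi\rfloor g$.

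Choose a positive integer $k_i$ such that $k_i\Pi_i$ is integer, and set

$$V_{i+1}=\Pi_iV_i,\quad \beta_{i+1}=\lceil\Pi_i\beta_i\rceil,\quad H_{i+1}=k_i\Pi_iH_i,\quad B_{i+1}=k_iB_i.$$

By induction, $\beta_i(s-B_il)=\beta_i(s)-H_il$ for $l\in\mathbb Z^m$, and $V_i\bar y>0$. In particular, all the polyhedra are non-empty. Let $V,\beta,H,B$ be the result of $\tau$ steps. Then $\{y:Vy\ge\beta(s)\}$ is the convex hull of the feasible set of (1), which gives (5). The vector $q$ is admissible because $V$ contains the rows of $W$. This construction does not involve $q$.

*Mixed-integer recourse.* Write $s=\sum_{j=0}^m\theta_js^j$ as a convex combination of vertices of $C(s;\mathcal F,1)$. To make the choice Borel, take the first suitable affinely independent set in a fixed enumeration, and repeat a vertex with weight zero if necessary. For $k\in\mathbb Z^m$, the cell of $s-k$ is the cell of $s$ translated by $-k$. We claim that

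$$
\begin{aligned}
v(s-k)=\min\ & q^1y+\kappa^{-1}\textstyle\sum_j\theta_jq^2\tilde w^j\\
\text{s.t. }& \kappa W^1y+W^2\tilde w^j\ge\kappa(s^j-k),\quad j=0,\dots,m,\\
& y,\tilde w^0,\dots,\tilde w^m\ge0\ \text{ integer}.
\end{aligned}
$$

The inequality $\le$ follows by taking $w=\kappa^{-1}\sum_j\theta_j\tilde w^j$, and $\ge$ follows from Lemma 6.1.

This is a pure integer program whose matrix is complete and does not depend on $s$. Its cost vector $r(s)$ is bounded. It is admissible because $(\theta_j\lambda/\kappa)_{j=0}^m$ is dual feasible for any $\lambda\in\Lambda$. Let $V,\beta^*,H^*,B$ be given by the first part for this matrix. Then (5) holds with $\beta(s)=\beta^*(\kappa s^0,\dots,\kappa s^m)$ and $Hl=H^*(\kappa l,\dots,\kappa l)$. $\square$

Put $G=HT$, $\widetilde T=G/B$ and $\mathcal D=\mathcal D(V)$. Let $\mathcal E$ consist of the vectors $dG$, the rows of $A$ and the unit vectors. Take $L$ and $N$ as in Lemma 4.2, and put $M=BN$. For $\alpha\in\mathbb R^n$, let $\rho_\alpha$ be the $(\mathcal D,N)$-rounding of $\beta(\omega-T\alpha)$, and set

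$$\xi_\alpha:=\rho_\alpha+\widetilde T\alpha,\qquad r_\alpha:=r(\omega-T\alpha),\qquad b_\alpha:=A\alpha+BL\Big\lfloor\frac{b-A\alpha}{BL}\Big\rfloor .$$

**Theorem 6.1** *Consider integer or mixed-integer recourse under the assumptions of Section 2. Define*

$$\widehat{\mathcal Q}_\alpha(x):=\mathbb E\Big[\min_y\{r_\alpha y:Vy\ge\xi_\alpha-\widetilde Tx,\ y\ge0\}\Big]\quad\text{if }Ax\le b_\alpha,$$

*with $y$ continuous, and $\widehat{\mathcal Q}_\alpha(x):=+\infty$ otherwise. Then all conclusions of Theorem 5.1 hold, including (3) and (4). The data $V$, $\widetilde T$ and $M$ depend only on $A$, $T$ and $W$, and each $\xi_\alpha$ is discrete. For pure integer recourse, $r_\alpha=q$.*

PROOF. Put $\eta=\beta(\omega-T\alpha)$, which is integrable. By (5),

$$\mathcal Q(\alpha+Bu)=\mathbb E[h_{r_\alpha}(\eta-Gu)],\qquad u\in\mathbb Z^n.$$

Apply Lemma 4.2 with $g=(b-A\alpha)/B$ and $x=\alpha+Bu$. This gives (a) of Theorem 5.1, and it gives (b) because $B\mathbb Z^n\subset\mathbb Z^n$. The other conclusions were derived from (a) and (b) alone. $\square$

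## 7. Representation by a single continuous recourse model

Call $\Gamma\subset[0,1)^n$ *sufficient* if $\operatorname{conv}\mathcal Q|_X=\operatorname{conv}\mathcal Q|_{X\cap(\Gamma+\mathbb Z^n)}$. In that case only $\alpha\in\Gamma_M$ is needed in (3). For pure integer recourse, part (i) below is essentially the candidate set argument of Schultz, Stougie and van der Vlerk [17].

**Lemma 7.1** *A finite sufficient set exists in the following cases.*

*(i) Each $d\omega$, $d\in\mathcal F$, takes at most $S$ values modulo 1. Then there is a sufficient set with at most $CS^{\operatorname{rank}T}$ elements, where $C$ depends only on $A$, $T$ and $W$.*

*(ii) The recourse is pure integer, $T=I$, $X=\mathbb R^m$, and $\omega$ has a density that is constant on the open boxes of a grid $\prod_i(\Phi_i+\mathbb Z)$, with each $\Phi_i\subset[0,1)$ finite and non-empty. Then $\prod_i\Phi_i$ is sufficient.*

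PROOF. (i) Let $\Phi_d$ be the set of fractional values of $d\omega$, and fix $x\in X$. Let $a_d\le dTx\le a_d'$ be the nearest points of $\Phi_d+\mathbb Z$ on either side, with equality allowed. Consider the polytope

$$P=\{x'\in X:\ \lfloor x\rfloor\le x'\le\lceil x\rceil,\ \ a_d\le dTx'\le a_d'\ \ (d\in\mathcal F)\}.$$

The numbers $d\omega-\lceil d(\omega-Tx)\rceil$ and $d\omega-\lfloor d(\omega-Tx)\rfloor$ lie in $\Phi_d+\mathbb Z$ and enclose $dTx$. So they enclose $dTx'$ for every $x'\in P$, which means that $\omega-Tx'\in C(\omega-Tx;\mathcal F,1)$. Write $x=\sum_jt_jx^j$ with vertices $x^j$ of $P$. Lemma 6.1 gives $\mathcal Q(x)\ge\sum_jt_j\mathcal Q(x^j)$.

It remains to count these vertices modulo $\mathbb Z^n$, over all $x$. Each solves a nonsingular system $Rx'=g$ whose rows are unit vectors, rows of $A$, or vectors $dT$. At most $\operatorname{rank}T$ rows are of the last kind. For fixed $R$ there are thus at most $S^{\operatorname{rank}T}$ possibilities for $g$ modulo $\mathbb Z^n$, and each gives $|\det R|$ possibilities for $x'$ modulo $\mathbb Z^n$.

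(ii) Given $z$, let $Z_i$ have mean $z_i$ and be supported on the neighbours of $z_i$ in $\Phi_i+\mathbb Z$. Take $Z_1,\dots,Z_m,\omega$ independent. Conditionally on a grid box, the $\omega_i$ are independent, and for $k\in\mathbb Z$ the function $t\mapsto\Pr\{\omega_i\le t+k\}$ is affine between consecutive points of $\Phi_i+\mathbb Z$. Hence $\lceil\omega-z\rceil$ and $\lceil\omega-Z\rceil$ have the same distribution, and $\mathcal Q(z)=\mathbb E[\mathcal Q(Z)]$. $\square$

Balas's disjunctive formulation [1] now combines the family into one model. We use the notation of Section 6. In the TU case one may use that of Section 5, with $h_{r_\alpha}=h$ and $\widetilde T=T$.

**Corollary 7.1** *Let $\Gamma$ be finite and sufficient, and let $\alpha$ range over the elements of $\Gamma_M$ for which $Ax\le b_\alpha$ is feasible. Then*

$$
\begin{aligned}
\operatorname{conv}\mathcal Q|_X(x)=\inf\ &\sum_\alpha\mathbb E\big[h_{r_\alpha}(t_\alpha\xi_\alpha-\widetilde Tx_\alpha)\big]\\
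\text{s.t. }&\sum_\alpha x_\alpha=x,\quad\sum_\alpha t_\alpha=1,\quad Ax_\alpha\le t_\alpha b_\alpha,\quad t_\alpha\ge0 .
\end{aligned}\tag{6}
$$

*Suppose that $\omega$ has $K$ realizations, and take $S\le K$ and $\Gamma$ as in Lemma 7.1(i). Then (6) is a linear program with $O(KS^{\operatorname{rank}T})$ variables and constraints, the constant depending only on $A$, $T$ and $W$. If $\omega$ is integer valued, this size is $O(K)$.*

PROOF. A term with $t_\alpha>0$ equals $t_\alpha\widehat{\mathcal Q}_\alpha(x_\alpha/t_\alpha)$. By Theorem 6.1 and convexity of the $\widehat{\mathcal Q}_\alpha$, equation (6) holds under the extra condition that $x_\alpha=0$ whenever $t_\alpha=0$.

To remove this condition, note that (5) gives $h_{r(s)}(-Hl)=\lim_{k\to\infty}v(s-kBl)/k$ for $l\in\mathbb Z^m$, with $k$ running through the integers. By subadditivity of $v$, the limit does not depend on $s$. By homogeneity and continuity, $h_{r(s)}(-Hl)$ is independent of $s$ for all real $l$. Now if $t_\alpha=0$, then $Ax_\alpha\le0$, and $x_\alpha$ can be moved into a term with $t_{\alpha'}>0$. This preserves feasibility, and by subadditivity of $h_{r_{\alpha'}}$ it does not increase the objective.

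Finally, each $(r_\alpha,\xi_\alpha)$ has at most $(p+1)K$ realizations, and $S=1$ for integer $\omega$. $\square$

For other distributions, (6) gives convex lower bounds of any prescribed accuracy, with no condition on a density.

**Corollary 7.2** *Consider pure integer recourse, any integrable $\omega$, and an integer $S\ge1$. There is a function $\underline{\mathcal Q}$ of the form (6), with $O(S^{\operatorname{rank}T})$ terms, such that*

$$0\le\operatorname{conv}\mathcal Q|_X(x)-\underline{\mathcal Q}(x)\le\frac1S\sum_{i=1}^mv(e_i),\qquad x\in X.$$

*The constant in the number of terms depends only on $A$, $T$ and $W$.*

PROOF. Let $\Phi_i$ consist of $0$ and the $j/S$-quantiles, $1\le j<S$, of the fractional part of $\omega_i$. This fractional part falls in any one open gap of $\Phi_i\cup\{1\}$ with probability at most $1/S$. Round $\omega_i$ down to $\omega_i^-\in\Phi_i+\mathbb Z$.

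For fixed $z_i$, the difference $\lceil\omega_i-z_i\rceil-\lceil\omega_i^--z_i\rceil$ is 1 if $[\omega_i^-,\omega_i)$ meets $z_i+\mathbb Z$, and 0 otherwise. The first event confines the fractional part of $\omega_i$ to one open gap, determined by $z_i$. By monotonicity and subadditivity of $v$, the expected value function $\mathcal Q^-$ for $\omega^-$ satisfies

$$0\le\mathcal Q-\mathcal Q^-\le S^{-1}\textstyle\sum_iv(e_i).$$

These inequalities pass to convex hulls over $X$. Apply Lemma 7.1(i) and Corollary 7.1 to $\underline{\mathcal Q}:=\operatorname{conv}\mathcal Q^-|_X$. $\square$

## 8. The number of modified distributions

We return to the setting of [20, Theorem 5.1]: pure integer recourse with $W$ TU, $T=I$ and $X=\mathbb R^m$. We write $Q(z)$ for the expected value function.

Assume that $\Lambda$ is full-dimensional, as it is when $q>0$. Let $\mathcal D=\mathcal E$ be the set of primitive integer edge directions of $\Lambda$, and put $\Delta=\Delta(\mathcal D)$. Then $M=\Delta^2$. If $\Delta=1$, the rounding of Definition 4.1 changes nothing, and $\widehat{\mathcal Q}_\alpha$ is the function $Q_\alpha$ of (2). The condition $\Delta=1$ says that $\mathcal D$ is a unimodular system, a notion central to discrete convexity [6].

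Consider the following condition on $\alpha\in[0,1)^m$ and the marginal distributions:

$$\mathbb E\big[\lceil\omega_i-t\rceil^+\big]\ge\mathbb E\big[(\varphi_{\alpha,i}-t)^+\big],\qquad t\in\mathbb R,\ i=1,\dots,m. \tag{7}$$

It holds if each $\omega_i$ is uniform on an interval whose right endpoint lies in $\alpha_i+\mathbb Z$. Indeed, the two sides agree on $\alpha_i+\mathbb Z$. Between consecutive points of this set the right side is affine, and the left side, $\sum_{k\ge0}\Pr\{\omega_i>t+k\}$, is concave.

**Theorem 8.1** *Let $W$ be TU, $T=I$, $X=\mathbb R^m$, and let $\Lambda$ be full-dimensional.*

*(a) If the components of $\omega$ are independent and (7) holds, then $\{\alpha\}$ is sufficient. Thus $\Delta^{2m}$ functions suffice in (3), and $\operatorname{conv}Q=Q_\alpha$ if $\Delta=1$.*

*(b) If $\Delta>1$ and $\omega$ is uniform on $(0,\nu)^m$, with $\nu$ a sufficiently large integer, then $\operatorname{conv}Q\ne Q_\alpha$ for every $\alpha\in[0,1)^m$.*

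PROOF. (a) Given $z$, let $Z_i$ have mean $z_i$ and be supported on the neighbours of $z_i$ in $\alpha_i+\mathbb Z$, with $Z_1,\dots,Z_m,\omega$ independent. For $l\in\mathbb Z$, condition (7) gives

$$\mathbb E\big[(\lceil\omega_i-Z_i\rceil-l)^+\big]=\mathbb E\big[(\varphi_{\alpha,i}-z_i-l)^+\big]\le\mathbb E\big[(\lceil\omega_i-z_i\rceil-l)^+\big].$$

By linear interpolation, the inequality between the outer terms holds for all real $l$. So $\lceil\omega_i-Z_i\rceil$ precedes $\lceil\omega_i-z_i\rceil$ in the increasing convex order [18, Section 4.A]. Since $h$ is nondecreasing and convex, and the components are independent, we may replace them one at a time. This gives $\mathbb E[Q(Z)]\le Q(z)$. Hence $\{\alpha\}$ is sufficient, and Theorem 5.1 gives the rest.

(b) Call $z^*$ a *vertex* of a finite convex function $f$ if $\partial f(z^*)$ has an interior point $\mu$. In that case, for some $\varepsilon>0$,

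$$f(z)\ge f(z^*)+\mu(z-z^*)+\varepsilon|z-z^*|,\qquad z\in\mathbb R^m.$$

By (a), $f:=\operatorname{conv}Q=\operatorname{conv}Q|_{\mathbb Z^m}$. If $z^*$ is a vertex of $f$, then the affine function $f(z^*)+\mu(z-z^*)+\varepsilon\operatorname{dist}(z^*,\mathbb Z^m)$ lies below $Q$ on $\mathbb Z^m$, and hence below $f$. Thus all vertices of $f$ are integer. We show that every $Q_\alpha$ has a non-integer vertex.

Let $\Lambda(s)$ be the face of $\Lambda$ that maximizes $\lambda s$. Then

$$\partial Q_\alpha(z)=-\sum_k\Pr\{\varphi_\alpha=k\}\,\Lambda(k-z). \tag{8}$$

Since $\Lambda(0)=\Lambda$, every realization of $\varphi_\alpha$ is a vertex of $Q_\alpha$. This settles $\alpha\ne0$.

For $\alpha=0$, choose edges $E_1,\dots,E_m$ whose primitive directions $d^1,\dots,d^m$ have absolute determinant greater than 1. There is a $z^*\notin\mathbb Z^m$ with $d^iz^*\in\mathbb Z$ for all $i$. As $d^i$ is primitive, the set $\{k-z^*:k\in\mathbb Z^m,\ d^ik=d^iz^*\}$ is a translate of a full-rank lattice in the hyperplane $d^is=0$. The normal cone of $E_i$ has full dimension in that hyperplane, so it contains such a point $k^i-z^*$. Translate $z^*$ and all $k^i$ by one integer vector so that the $k^i$ are positive. For large $\nu$ they are realizations of $\varphi_0$. Since $E_i\subset\Lambda(k^i-z^*)$, equation (8) shows that $z^*$ is a vertex of $Q_0$. $\square$

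**Example 1.** Let $\omega$ be uniform on $(0,2)^3$, and

$$W=\begin{pmatrix}1&0&1\\1&1&1\\0&1&1\end{pmatrix},\qquad q=(2,2,3).$$

The matrix is TU because its columns have consecutive ones. Take $z^*=(\tfrac32,1,\tfrac32)$. For $k=(2,1,2)$, $(2,2,2)$ and $(1,1,1)$, the faces $\Lambda(k-z^*)$ are, respectively, the segments

$$[(2,0,1),(1,0,2)],\qquad[(1,1,1),(0,2,0)],\qquad[(0,0,0),(0,2,0)].$$

Their primitive directions have absolute determinant 2. So $z^*$ is a vertex of $Q_0$, and by the proof above no $\alpha$-approximation equals the hull. ∎

One might hope that some other modification of the distribution always produces the hull, as it does for simple integer recourse. This fails already for the recourse structure of [20, Example 2].

**Theorem 8.2** *Let $m=2k$ and $v(s)=\sum_{i=1}^k\max\{\lceil s_{2i-1}\rceil,\lceil s_{2i}\rceil,0\}$. Consider representations*

$$\operatorname{conv}Q=\operatorname{conv}\min_{j=1,\dots,J}F_j,\qquad F_j(z)=c_j+\mathbb E[h(\xi^j-z)],$$

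*with arbitrary constants $c_j$ and arbitrary integrable random vectors $\xi^j$. For each $S\ge2$ there is a distribution of $\omega$, with $S$ values per component, that requires $J\ge S^{m/2}$. There is also a distribution with bounded support for which no finite $J$ is possible.*

PROOF. Let $\Theta$ be either $\{0,\frac1{S-1},\dots,1\}$ or $[0,1]$, and put $\gamma(\theta)=(\theta,\theta^2/2)$. Let $\zeta$ be a random variable with values in $\Theta$ and

$$\Pr\{\zeta\le\theta\}=\tfrac12+\tfrac13\theta+\tfrac16\theta^2,\qquad\theta\in\Theta.$$

Let $\omega$ consist of $k$ independent copies of $\gamma(\zeta)$. Put $Y=\gamma(\Theta)^k$, $P=\operatorname{conv}Y$, $\ell(z)=\frac13\sum_iz_i-\frac k2$ and $f=Q+\ell$. Distances are taken in the maximum norm.

First let $k=1$. For $z\ge0$ we have $Q(z)=1-\Pr\{\omega\le z\}$. Hence $f(z)=\frac13\|z-\gamma(\theta)\|_1$, where $\theta$ is the largest element of $\Theta$ with $\gamma(\theta)\le z$. For $z\not\ge0$ and $l=\max_i\lceil-z_i\rceil$, we have $Q(z)=l+Q(z+(l,l))$, so $f(z)=l/3+f(z+(l,l))$. Summing over blocks, we find for every $k$ that $f=0$ on $Y$ and $f\ge\frac13\operatorname{dist}(\cdot,P)$. This lower bound is convex, so

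$$f_j:=F_j+\ell\ \ge\ \operatorname{conv}f\ \ge\ \tfrac13\operatorname{dist}(\cdot,P). \tag{9}$$

*Every $\bar z\in Y$ is a zero of some $f_j$.* Suppose not. By (9), the zero set of the continuous function $f_*=\min_jf_j$ is a compact subset of $P\setminus\{\bar z\}$. Since $\bar z$ is an exposed point of $P$, some affine function $a$ is positive at $\bar z$ and negative on that zero set. On the closed set $\{a\ge0\}$ the function $f_*$ is positive, and by (9) it grows at least linearly. Hence $\varepsilon a\le f_*$ everywhere for some $\varepsilon>0$. This contradicts $\operatorname{conv}f_*(\bar z)=\operatorname{conv}f(\bar z)=0$.

*No $f_j$ has two zeros in $Y$.* We use an exchange inequality familiar from $L^\natural$-convexity [12]. Suppose that $z,z'\in Y$ are distinct zeros. After relabelling, their first blocks are $\gamma(\theta)$ and $\gamma(\theta')$ with $\theta<\theta'$. Put

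$$\varepsilon=(\theta'-\theta)-\tfrac12(\theta'^2-\theta^2)>0.$$

The first summand of $h(s)$ is $s_2^++(s_1-s_2^+)^+$. The value of $s_1-s_2^+$ at $s=\xi^j-z$ exceeds its value at $s=\xi^j-z'$ by at least $\varepsilon$. Convexity of $t\mapsto t^+$ therefore gives

$$f_j(z+\varepsilon e_1)+f_j(z'-\varepsilon e_1)\le f_j(z)+f_j(z')=0.$$

By (9), $z+\varepsilon e_1\in P$. But all points of $P$ satisfy $z_2\ge z_1^2/2$, and this point does not.

It follows that $J\ge|Y|$, which proves both claims. $\square$

## 9. Summary and conclusions

Under the assumptions of Section 2, the convex hull of a (mixed-)integer expected value function is generated by continuous recourse functions with discrete right-hand sides. For TU recourse they arise from the $\alpha$-approximations of [20] by one further rounding, which preserves the mean. For general recourse the same rounding is applied after adding Chvátal–Gomory cuts. In the cases of Lemma 7.1 and Theorem 8.1(a) the family is finite, and the hull is the value of a single continuous recourse model.

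Theorem 8.2 shows that, if only the distribution and an additive constant may be changed, an infinite family can be unavoidable. For fixed TU matrices with $T=I$ and $S$ fractional values per component, our construction uses $O(S^m)$ functions, and for even $m$ at least $S^{m/2}$ can be required. We have not determined the optimal exponent. The modulus $M$ does not depend on the distribution or the costs, but it can be very large, and we make no claim of computational efficiency when the matrices vary.

## References

[1] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 89:3–44, 1998.

[2] M. Bansal, K.-L. Huang, and S. Mehrotra. Tight second stage formulations in two-stage stochastic mixed integer programs. *SIAM J. Optim.*, 28(1):788–819, 2018.

[3] C.E. Blair and R.G. Jeroslow. The value function of an integer program. *Math. Program.*, 23:237–273, 1982.

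[4] W. Cook, A.M.H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.*, 34(3):251–264, 1986.

[5] J. Cslovjecsek, M. Koutecký, A. Lassota, M. Pilipczuk, and A. Polak. Parameterized algorithms for block-structured integer programs with large entries. In *Proceedings of SODA 2024*, pages 740–751.

[6] V.I. Danilov and G.A. Koshevoy. Discrete convexity and unimodularity I. *Adv. Math.*, 189:301–324, 2004.

[7] F. Eisenbrand and T. Rothvoss. A parameterized linear formulation of the integer hull. arXiv:2501.02347, 2025.

[8] W.K. Klein Haneveld, L. Stougie, and M.H. van der Vlerk. On the convex hull of the simple integer recourse objective function. *Ann. Oper. Res.*, 56:209–224, 1995.

[9] A. Kryeziu. Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245, 2026.

[10] K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.

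[11] A. Madansky. Bounds on the expectation of a convex function of a multivariate random variable. *Ann. Math. Statist.*, 30:743–746, 1959.

[12] K. Murota. *Discrete Convex Analysis.* SIAM, Philadelphia, 2003.

[13] J. Qu, Y. Yan, and Y.-H. Kuo. Lattice-cut decomposition for multistage stochastic integer programs. arXiv:2611.40531, 2026.

[14] W. Romeijnders, R. Schultz, M.H. van der Vlerk, and W.K. Klein Haneveld. A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM J. Optim.*, 26(1):426–447, 2016.

[15] W. Romeijnders, M.H. van der Vlerk, and W.K. Klein Haneveld. Convex approximations for totally unimodular integer recourse models: a uniform error bound. *SIAM J. Optim.*, 25(1):130–158, 2015.

[16] W. Romeijnders, M.H. van der Vlerk, and W.K. Klein Haneveld. Total variation bounds on the expectation of periodic functions with applications to recourse approximations. *Math. Program.*, 157:3–46, 2016.

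[17] R. Schultz, L. Stougie, and M.H. van der Vlerk. Solving stochastic programs with integer recourse by enumeration: a framework using Gröbner basis reductions. *Math. Program.*, 83:229–252, 1998.

[18] M. Shaked and J.G. Shanthikumar. *Stochastic Orders.* Springer, New York, 2007.

[19] N. van der Laan and W. Romeijnders. A converging Benders' decomposition algorithm for two-stage mixed-integer recourse models. *Oper. Res.*, doi:10.1287/opre.2021.2223.

[20] M.H. van der Vlerk. Convex approximations for complete integer recourse models. *Math. Program.*, 99:297–310, 2004. Numbering refers to the version of 3 April 2002.
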